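\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cO}{\mathcal O}
\newcommand{\cK}{\mathcal K}
\newcommand{\cB}{\mathcal B}
\newcommand{\ep}{\varepsilon}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}

\begin{document}

\title[Mean field games from randomly forced Hamilton-Jacobi equations]{First order mean field games with local coupling as a large deviation limit of randomly forced Hamilton-Jacobi equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a convex Hamilton-Jacobi equation on a torus of any dimension, forced by independent random kicks. The kicks are positively associated, of finite range, unbounded above, and have tails lighter than $\exp(-ca^p)$ for some $p>1$. We prove a large deviation principle of volume order for increasing events, with a convex local rate. For Gaussian kicks, we then tilt the law of the forcing by the total cost of a population of non-interacting players with bounded initial density. The law of the position of a player converges to the density of a first order mean field game system with local coupling, and the value function converges where this density is positive. For the quadratic Hamiltonian the limit is the usual separable system, with a continuous and strictly increasing coupling.
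\end{abstract}

\maketitle

\section*{Introduction}

We show in this paper that the first order mean field game system
\begin{equation}\label{MFG}
\left\{\begin{array}{cl}
(i)&-\partial_t\phi+\frac12|D\phi|^2=f(m)\\[2pt]
(ii)&\partial_t m-{\rm div}(mD\phi)=0\\[2pt]
(iii)& m(0)=m_0,\quad \phi(1,\cdot)=\phi_T
\end{array}\right.
\end{equation}
is the scaling limit of a model in which the players never interact and no coupling is given in advance. Such systems go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}. Cardaliaguet \cite{Car} built their weak solutions from an optimal control problem for a Hamilton-Jacobi (HJ) equation: a controller chooses the right-hand side $\alpha$ of the equation, pays $\iint F^*(\alpha)$, where $F'=f$, and earns $\int\phi(0)\,dm_0$. In that work the controller is a product of convex duality. Here its part is played by a random medium, and $F^*$ is an entropy.

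The model is the randomly kicked HJ equation in the hydrodynamic scaling:
\begin{equation}\label{kick}
-\partial_t\phi^n+H(D\phi^n)=\frac1n\sum_{k=1}^{n-1}\delta_{k/n}(t)\,V_k(nx)\quad\text{in }(0,1)\times\T^d,\qquad \phi^n(1,\cdot)=\phi_T.
\end{equation}
The Hamiltonian is convex with growth $r>1$. The kicks $V_k$ are independent stationary fields, positively associated, of finite range, unbounded above, and with tails lighter than $\exp(-ca^p)$ for some $p>1$. Equation \eqref{kick} is a standard model of Burgers turbulence and of Kardar-Parisi-Zhang (KPZ) growth \cite{Bak,BK}, for which no exact solution is known. To make $\phi^n$ atypically small, one favorable path is enough. To make it atypically large, a positive fraction of the medium has to conspire.

Our first result computes the cost of this conspiracy (Theorem \ref{thm:LDP}). For increasing events in $L^1$, $\phi^n$ satisfies a large deviation principle with speed $n^{d+1}$ and rate
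\[
I(\phi)=\int_0^1\!\!\int_{\T^d}\Theta(-\partial_t\phi^{ac},D\phi)\,dx\,dt .
\]
The function $\Theta(b,\xi)$ is convex, and it vanishes exactly when $b+\overline H(\xi)\le0$, where $\overline H$ is the effective Hamiltonian. If $H(\xi)=\frac12|\xi|^2$, then $\Theta(b,\xi)=F^*(b+\frac12|\xi|^2)$ for some convex $F^*$, so that $I$ is the running cost of the relaxed problem of \cite{Car}. The value of $\phi^n$ at one point obeys the same principle when $p>1+d/r$, and this can fail for any $p<1+d/r$ (Theorem \ref{thm:point}). This threshold is the exponent condition under which \cite{Car} obtains continuous solutions.

Our main result concerns Gaussian kicks. Place $n^d$ players according to $m_0$, and let each of them solve his own control problem in the common medium. We bias the medium by their total cost:
\begin{equation}\label{tilt}
d\widehat\P_n=\frac1{Z_n}\exp\Big(n^{d+1}\int_{\T^d}\phi^n(0,x)\,dm_0(x)\Big)\,d\P .
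\end{equation}
This is the law which maximizes the expected total cost minus the relative entropy with respect to $\P$. Suppose that $m_0$ has a bounded density, or that $r>d$. We prove that, under $\widehat\P_n$, the law of the position of a typical player converges to $m(t)$ and $\phi^n$ converges to $\phi$ on $\{m>0\}$, where $(m,\phi)$ is the weak solution of a first order system of mean field game type with a local, possibly non-separable, Hamiltonian (Theorem \ref{thm:main}). For quadratic $H$ this system is \eqref{MFG}, in every dimension, and $f$ is continuous, strictly increasing and of linear growth (Theorem \ref{thm:quad}). The monotonicity of the coupling, which is usually an assumption, is here a conclusion.

A link between KPZ growth and mean field games is known in the \emph{weak noise} regime in dimension one. There one lets the noise vanish first and goes deep into the tail afterwards, which leads to \eqref{MFG} with a linear $f$: see Meerson, Katzav and Vilenkin \cite{MKV}, Lin and Tsai \cite{LT}, Tang and Zhang \cite{TZ}, and Lions and Souganidis \cite{LS}. In \eqref{kick} the noise keeps a fixed strength at the microscopic scale, so that $f$ has to come from a cell problem. At fixed noise strength, deviations of volume order were found by Kesten \cite{Kes} in first passage percolation; see \cite{CGM} for the influence of the tails. For bounded weights, Basu, Ganguly and Sly \cite{BGS2} obtained a one-point rate function in the plane, and Verges \cite{Ver} obtained a large deviation principle for the whole metric, with an integral rate. The latter is the closest predecessor of Theorem \ref{thm:LDP}. For the height function of the totally asymmetric exclusion process, Olla and Tsai \cite{OT} proved upper and lower bounds which do not match. Explicit local rates exist in solvable settings, such as the Airy line ensemble \cite{QR}. As for optimal paths, it is shown in \cite{BGS1} that they delocalize in this regime, but their limit law is not identified. We know of no earlier result giving a limit profile, or a limit density of optimal paths, for a non-solvable model at fixed noise strength.

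The comparison principle of \cite[Section 6.1]{Car} rests on the stability of subsolutions under maxima and minima. We use this property at the microscopic scale, to glue and to repair random subsolutions. The general scheme, with a cell problem and thin corridors, is familiar from \cite{She,BGS2,Ver}. Two further ingredients give the convergence theorem. Ehrhard's inequality shows that $\sqrt\Theta$ is convex, which yields uniqueness of the profile. The Cameron-Martin formula shows that the free energy is semiconvex with respect to an external potential, uniformly in $n$, which identifies the density of the players.

Section \ref{sec:not} collects the notations and assumptions. Section \ref{sec:cell} constructs and studies $\Theta$. The large deviation estimates are proved in section \ref{sec:LD}, and the convergence to the mean field game in section \ref{sec:MFG}.

\section{Notations and assumptions}\label{sec:not}

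\noindent{\bf Notations.} We set $\T^d=\R^d/\Z^d$, $\cO=(0,1)\times\T^d$ and $N=n^{d+1}$. For $\phi\in BV(\cO)$, $\partial_t\phi^{ac}$ and $\partial_t\phi^s$ are the absolutely continuous and singular parts of $\partial_t\phi$. Since the equations run backward in time, we write
\[
\nabla\phi=(-\partial_t\phi^{ac},D\phi),\qquad \ell_\pi(t,x)=-bt+\langle\xi,x\rangle\quad\text{for }\pi=(b,\xi)\in\R\times\R^d,
\]
so that $\nabla\ell_\pi=\pi$. The constants $c,C$ may change from line to line.

\medskip
\noindent{\bf Assumptions.} The following conditions are in force everywhere.
\begin{itemize}
\item[(H1)] (Hamiltonian) $H:\R^d\to\R$ is convex and $C^{-1}|\xi|^r-C\le H(\xi)\le C|\xi|^r+C$ for some $r>1$. Thus $L(v)=H^*(-v)$ satisfies, for some $c_0>0$ and with $r'=r/(r-1)$,
\[
2c_0|v|^{r'}-C\le L(v)\le C|v|^{r'}+C.
\]
\item[(H2)] (Medium) $V$ is a stationary continuous random field on $\R^d$. Its restrictions to two sets at distance at least $1$ are independent. It is \emph{associated}: bounded measurable nondecreasing functionals of $V$ are nonnegatively correlated. Moreover $\P(V(0)>a)>0$ for every $a$, and
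\[
\E\exp\big(c\max_{[0,1]^d}|V|^p\big)<\infty\qquad\text{for some }c>0,\ p>1 .
\]
We set $q=p/(p-1)$.
\item[(H3)] (Periodic medium) For each large $n$ we are given a stationary, associated, continuous and $n\Z^d$-periodic field $V^{(n)}$. It has range of dependence $1$ on $\R^d/n\Z^d$, and the same law as $V$ on cubes of side $n/2$.
\item[(H4)] (Data) $\phi_T\in C^1(\T^d)$, and $m_0$ is a probability measure on $\T^d$. Either $m_0$ has a bounded density, or $p>1+d/r$.
\end{itemize}
The next condition is used only where we say so.
\begin{itemize}
\item[(G)] (Gaussian medium) $V=\mu+\rho\star W$, where $\mu\in\R$, $W$ is white noise on $\R^d$, and $\rho\ge0$ is smooth, supported in $B_{1/2}$, with $\sigma:=\int\rho>0$. The field $V^{(n)}$ is built in the same way from white noise on $\R^d/n\Z^d$.
\end{itemize}

Condition (G) implies (H2) and (H3) with $p=2$. Indeed, Gaussian fields with nonnegative covariance are associated (Pitt \cite{Pit}; see \cite{Lin} for the passage to measurable functionals). Any $p>1$ is obtained with $V=\Psi(\rho\star W)$, where $\Psi$ is continuous, nondecreasing, unbounded above, and $|\Psi(a)|\le C(1+|a|)^{2/p}$. The inequality $p>1+d/r$ can be written $r>d(q-1)$, which is the form it has in \cite{Car}.

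\medskip
\noindent{\bf The control problem.} The kicks $(V_k)_{k\in\Z}$ are independent copies of $V^{(n)}$ when we work on the torus, and of $V$ otherwise. The solution of \eqref{kick} is
\begin{equation}\label{value}
\phi^n(t,x)=\min_{\gamma(t)=x}\Big\{\int_t^1L(\dot\gamma)\,ds+\frac1n\sum_{t<k/n<1}V_k\big(n\gamma(k/n)\big)+\phi_T(\gamma(1))\Big\}.
\end{equation}

At the microscopic scale, a \emph{site} is a point $z=(k,x)\in\Z\times\R^d$, and $V(z)=V_k(x)$. A \emph{cell} is a set $\mathsf c=\{k\}\times(j+[0,1)^d)$ with $j\in\Z^d$, and $Y_{\mathsf c}=\sup_{\mathsf c}|V|$. A \emph{box} of side $R\in\mathbb N$ is an integer translate of $[0,R)^{d+1}$. It contains $R^{d+1}$ cells, and integrals over a box are sums of integrals over its cells. A \emph{path} is a sequence of sites $\gamma=(k,\gamma_k)_{i\le k\le j}$, with first site $\gamma^-$ and last site $\gamma^+$. Its action and its reduced action are
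\[
A(\gamma)=\sum_{i\le k<j}\big(V_k(\gamma_k)+L(\gamma_{k+1}-\gamma_k)\big),\qquad A_\pi(\gamma)=A(\gamma)+\ell_\pi(\gamma^+)-\ell_\pi(\gamma^-).
\]
A function $u$ is a \emph{subsolution} in a set $Q$ if
\begin{equation}\label{sub}
u(z)\le V(z)+L(x'-x)+u(z')\qquad\text{for all sites }z=(k,x),\ z'=(k+1,x')\text{ of }Q.
\end{equation}
In that case $A(\gamma)\ge u(\gamma^-)-u(\gamma^+)$ for every path in $Q$. Finally, $\alpha^n(t,x)$ denotes $Y_{\mathsf c}$ for the cell $\mathsf c$ which contains $(\lfloor nt\rfloor,nx)$, and $\|\alpha^n\|_p$ is its norm in $L^p(\cO)$.

\begin{Lemma}\label{lem:basic}
\begin{itemize}
\item[(i)] $\kappa(a):=-\log\P(V\ge a\text{ on a cell})$ is finite for every $a$.
\item[(ii)] Let $\Xi_k$ be the supremum of $\sum_i\big(|V_i(\gamma_i)|-c_0|\gamma_{i+1}-\gamma_i|^{r'}\big)$ over the paths with $k$ steps which start from a given cell. Then $\E e^{\Xi_k}\le C^k$, for both media.
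\item[(iii)] $\E\exp(cN\|\alpha^n\|_p^p)\le e^{CN}$ for some $c>0$.
\end{itemize}
\end{Lemma}

\begin{proof}
By continuity, $V>a$ on some small cube with positive probability. Stationarity and association then give (i). For (ii), bound the supremum of the exponentials by their sum over the sequences of cells visited. Independence in time gives
\[
\E e^{\Xi_k}\le\Big(\E e^{Y_{\mathsf c}}\sum_{j\in\Z^d}e^{C-c|j|^{r'}}\Big)^k.
\]
For (iii), split the cells of the torus into a bounded number of classes, in each of which the $Y_{\mathsf c}$ are independent, and apply H\"older's inequality.
\end{proof}

\section{The cell problem}\label{sec:cell}

For a box $Q$ of side $R$, a slope $\pi=(b,\xi)$ and $\delta>0$, consider the increasing event
\[
E(Q,\pi,\delta)=\{A_\pi(\gamma)\ge-\delta R\ \text{ for every path $\gamma$ in }Q\}.
\]
It is defined by a family of closed affine inequalities in $(V,\pi)$. Its probability $P_R(\pi,\delta)$ does not depend on the position of $Q$. We set
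\begin{equation}\label{defTheta}
\Theta_\delta(\pi)=\liminf_{R\to\infty}\frac{-\log P_R(\pi,\delta)}{R^{d+1}},\qquad \Theta(\pi)=\sup_{\delta>0}\Theta_\delta(\pi)=\lim_{\delta\downarrow0}\Theta_\delta(\pi).
\end{equation}
These functions are Borel, and nondecreasing in $b$. The event occurs as soon as $V\ge b+H(\xi)$ in $Q$. Hence $0\le\Theta(\pi)\le\kappa(b+H(\xi))$, and $\Theta$ is locally bounded.

\subsection{Gluing and repairing subsolutions}

The first lemma will give all the lower bounds on probabilities.

\begin{Lemma}\label{lem:glue}
Let $D$ be either $[0,1]\times\T^d$, with the periodic medium, or a compact convex subset of $\R^{d+1}$ with nonempty interior, with the medium on $\R^d$. Let $\psi\in C^1(D)$, $\psi_n=n\psi(\cdot/n)$ and $\eta>0$. There is $K$ such that, for $n$ large, the event
\[
\{A(\gamma)\ge\psi_n(\gamma^-)-\psi_n(\gamma^+)-K\ \text{ for every path $\gamma$ in }nD\}
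\]
has probability at least $\exp\big(-N\int_D\Theta(\nabla\psi)-N\eta\big)$.
\end{Lemma}

\begin{proof}
Let $\lambda=1+{\rm Lip}(\psi)$ and $a=\sup_v\{\lambda(1+|v|)-L(v)\}$. Any $\lambda$-Lipschitz function satisfies \eqref{sub} with $a$ in place of $V(z)$.

Fix $\delta>0$. Choose finitely many disjoint cubes $D_j\subset D$ which cover $D$ up to a volume $\delta$. Pick $\pi_j\in\nabla\psi(D_j)$ such that $|D_j|\Theta(\pi_j)\le\int_{D_j}\Theta(\nabla\psi)$. We take the $D_j$ so small that $\psi_n-\ell_{\pi_j}$ oscillates by at most $\delta R$ on any box of side $R$ contained in $nD_j$. By \eqref{defTheta} and (H2), there is $R_j\ge1/\delta$ such that, for a box $Q$ of side $R=R_j$, the event
\begin{equation}\label{goodbox}
E(Q,\pi_j,\delta)\cap\{V\ge a-\delta R\text{ in }Q\}
\end{equation}
has probability at least $\exp(-R^{d+1}(\Theta(\pi_j)+2\delta))$.

Pack $nD_j$ with disjoint boxes of side $R_j$, leaving out $O(n^d)$ cells. For such a box $Q$, let $d_Q$ be the distance to the complement of $Q$, and call $\{d_Q\ge3\delta R\}$ the core of $Q$. For $n$ large, at most $C\delta N$ cells meet $nD$ without being contained in a core. We ask that \eqref{goodbox} hold in every box and that $V\ge a$ on each of these cells. All these events are increasing. By association, their intersection has probability at least
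\[
\exp\Big(-N\int_D\Theta(\nabla\psi)-C\delta(1+\kappa(a))N\Big).
\]

On this intersection we build a subsolution. In the periodic case, the boxes are first lifted periodically to $\R^{d+1}$. For a site $z$ in a box $Q\subset nD_j$, let $u_Q(z)$ be the infimum of $A(\gamma)+\ell_{\pi_j}(\gamma^+)$ over the paths in $Q$ starting from $z$, including the path with no step. Then $u_Q$ is a subsolution in $Q$, and $\ell_{\pi_j}-\delta R\le u_Q\le\ell_{\pi_j}$. After adding a constant to $u_Q$, we have $\psi_n\le u_Q\le\psi_n+2\delta R$. Set
\[
u=\min(u_Q,\psi_n+d_Q)\ \text{ in each box }Q,\qquad u=\psi_n\ \text{ elsewhere}.
\]
Then $\psi_n\le u\le\psi_n+K$, with $K=2\delta\max_jR_j$.

Let us check \eqref{sub} in $nD$. If $z$ is in no box, it follows from $u(z)=\psi_n(z)$, $u(z')\ge\psi_n(z')$ and $V(z)\ge a$. Let now $z\in Q$. If $z'\in Q$ and $u(z')=u_Q(z')$, it follows from $u(z)\le u_Q(z)$. In all the other cases $u(z')\ge(\psi_n+d_Q)(z')$, so that
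\[
u(z)-u(z')-L(x'-x)\le a-\big((\psi_n+d_Q)(z)-u(z)\big).
\]
The right-hand side is at most $a-\delta R$ in the core and at most $a$ outside it. In both cases it is at most $V(z)$. We conclude by taking $\delta$ small.
\end{proof}

The second lemma will give the upper bounds. It says that a subsolution which is close to $\ell_\pi$ only on average is hardly cheaper than the event $E(Q,\pi,\delta)$.

\begin{Lemma}\label{lem:repair}
Let $K,\delta,\eta>0$. There is $\theta>0$ with the following property for $R$ large. For any box $Q$ of side $R$ and any $|\pi|\le K$, there is an event $\widehat E(Q,\pi)$, determined by the medium in $Q$, such that
\[
\P(\widehat E(Q,\pi))\le e^{\eta R^{d+1}}P_R(\pi,\delta),
\]
and which occurs whenever there is a Borel subsolution $u$ in $Q$ with
\begin{equation}\label{close}
\int_Q|u-\ell_\pi|\le\theta R^{d+2}\qquad\text{and}\qquad\sum_{\mathsf c\subset Q}Y_{\mathsf c}\le\theta R^{d+2}.
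\end{equation}
\end{Lemma}

\begin{proof}
Let $a=\max_{|\pi|\le K}(b+H(\xi))$. For a set $B$ of cells, let $V^B$ be equal to $V\vee a$ on $B$ and to $V$ elsewhere. Let $E^B$ be the event that $V^B$ satisfies the inequalities defining $E(Q,\pi,\delta)$. It is increasing, and $E^B\cap\{V\ge a\text{ on }B\}\subset E(Q,\pi,\delta)$. By association,
\[
\P(E^B)\le e^{\kappa(a)\#B}P_R(\pi,\delta).
\]
Let $\widehat E(Q,\pi)$ be the union of the $E^B$ over the sets $B$ of at most $80\theta\delta^{-1}R^{d+1}$ cells of $Q$. The usual bound on binomial coefficients gives the required estimate when $\theta$ is small.

Assume now \eqref{close}. Say that a cell $\mathsf c$ is good if $Y_{\mathsf c}\le\delta R/16$ and $|u-\ell_\pi|\le\delta R/4$ on $\mathsf c$. Let $B$ be the set of the other cells. Say that $\mathsf c$ is marked if $Y_{\mathsf c}>\delta R/16$, or if $|u-\ell_\pi|>\delta R/8$ on the whole of $\mathsf c$. By \eqref{close}, at most $24\theta\delta^{-1}R^{d+1}$ cells are marked.

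Suppose that $u-\ell_\pi>\delta R/4$ at one point of $\mathsf c$. By \eqref{sub}, for $R$ large, either $\mathsf c$ or its translate by $+1$ in time is marked. Suppose that $u-\ell_\pi<-\delta R/4$ at one point of $\mathsf c$. Then its translate by $-1$ in time is marked. Counting separately the first and last layers of $Q$, we get $\#B\le72\theta\delta^{-1}R^{d+1}+2R^d$, which is admissible for $R$ large.

Set $\tilde u=\ell_\pi+\tau(u-\ell_\pi)$, where $\tau$ is the truncation to $[-\delta R/2,\delta R/2]$. Since $\tau(y)-\tau(y')\le(y-y')_+$, we have, for $z,z'$ as in \eqref{sub},
\[
\tilde u(z)-\tilde u(z')\le\max\{u(z)-u(z'),\ \ell_\pi(z)-\ell_\pi(z')\}\le L(x'-x)+V(z)\vee a .
\]
If $z$ is in a good cell, we can do better, because $\tilde u(z)=u(z)$. Either $\tilde u(z')\ge u(z')$, and then $\tilde u$ satisfies \eqref{sub}. Or $\tilde u(z')=\ell_\pi(z')+\delta R/2$, and then
\[
\tilde u(z)-\tilde u(z')-L(x'-x)\le a-\delta R/4\le-\delta R/16\le V(z).
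\]
So $\tilde u$ is a subsolution for $V^B$. As $|\tilde u-\ell_\pi|\le\delta R/2$, the event $E^B$ occurs.
\end{proof}

\subsection{Properties of the cost}

We first recall the definition of the effective Hamiltonian. Fix $\xi\in\R^d$. Let $U_k$ be the infimum of $A(\gamma)+\langle\xi,\gamma_k\rangle$ over the paths with $k$ steps which start from $(0,0)$. By Lemma \ref{lem:basic}(ii) and comparison with the constant path, $U_k$ is integrable, $\E U_k\ge-Ck$, and the infimum is attained by a path whose endpoint is in $L^{r'}(\P)$.

Choose such a minimizer measurably, and restart from its endpoint. By independence in time and stationarity in space, the successive blocks of this \emph{greedy path} are independent. Hence $\E U_k$ is subadditive, and we set
\[
\overline H(\xi)=-\lim_{k\to\infty}\frac{\E U_k}{k}=-\inf_k\frac{\E U_k}k .
\]
The law of large numbers along greedy paths gives $\E(U_k/k+\overline H(\xi))_+\to0$. Since the means converge, we get
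\begin{equation}\label{L1hom}
U_k/k\to-\overline H(\xi)\quad\text{in }L^1(\P).
\end{equation}
Straight paths show that $\overline H\ge H-\E V(0)$.

\begin{Proposition}\label{prop:Theta}
\begin{itemize}
\item[(i)] $\Theta$ is convex. It is unchanged if $\liminf$ is replaced by $\limsup$ in \eqref{defTheta}.
\item[(ii)] $\Theta(b,\xi)=0$ if and only if $b+\overline H(\xi)\le0$. In particular $\overline H$ is convex.
\item[(iii)] If $H(\xi)=\frac12|\xi|^2$, then $\Theta(b,\xi)=F^*(b+\frac12|\xi|^2)$, where $F^*(a):=\Theta(a,0)$.
\end{itemize}
\end{Proposition}

\begin{proof}
(i) Let $D=[0,1]^{d+1}$, and let $\psi\in C^1(D)$ be such that $\psi-\ell_\pi$ oscillates by less than $\delta$. Lemma \ref{lem:glue} gives
\begin{equation}\label{quasi}
\limsup_{R\to\infty}\frac{-\log P_R(\pi,\delta)}{R^{d+1}}\le\int_D\Theta(\nabla\psi).
\end{equation}
The choice $\psi=\ell_\pi$ proves the second statement. Let $\pi=\lambda\pi_0+(1-\lambda)\pi_1$. We take $\psi=\ell_\pi+\ep g(\ell_{\pi_0-\pi_1}/\ep)$, where $g$ is a smoothing of the periodic sawtooth function with slopes $1-\lambda$ and $-\lambda$. Let $\ep\to0$, and then remove the smoothing. Since $\Theta$ is locally bounded, the right-hand side of \eqref{quasi} tends to $\lambda\Theta(\pi_0)+(1-\lambda)\Theta(\pi_1)$.

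(ii) Let first $\pi=(-\overline H(\xi),\xi)$ and $Q=[0,R)^{d+1}$. Let $u(z)$ be the infimum of $A(\gamma)+\ell_\pi(\gamma^+)$ over all the paths from $z$ to time $R$. This is a subsolution, and $(u-\ell_\pi)(k,x)$ has the law of $U_{R-k}+(R-k)\overline H(\xi)$. By \eqref{L1hom}, for every $\theta>0$, \eqref{close} holds with probability tending to $1$. Lemma \ref{lem:repair} gives $\Theta(\pi)=0$. By monotonicity, $\Theta(b,\xi)=0$ for all $b\le-\overline H(\xi)$.

Let now $b>-\overline H(\xi)$. We follow Kesten's idea of using many independent tubes. Choose $k$ with $\E U_k<kb$, and let $kv$ be the mean displacement of a greedy block of $k$ steps. Follow $l$ such blocks. Then go along a straight line, in $j=\lceil\ep l\rceil$ further steps, to the site $(k',k'v)$, where $k'=lk+j$. As $l\to\infty$, the velocity of the last part tends to $v$ in $L^{r'}(\P)$, and this part is independent of the kicks it meets. So, for $l$ large, the expected reduced action of the whole path is at most $l(\E U_k-kb)+Cj$, with $C$ independent of $\ep$. We fix $\ep$ and $l$ for which this is negative.

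By monotone convergence there is $R_0$ such that
\[
X:=\min\{A_\pi(\gamma):\ \gamma^-=(0,0),\ \gamma^+=(k',k'v),\ |\gamma_i|\le R_0\text{ for all }i\}
\]
has negative mean. It also has finite exponential moments. Take $\lfloor cR\rfloor$ successive translates by $(k',k'v)$ of the region which determines $X$. They form a tube. For $c$ small, a box of side $R$ contains $cR^d$ such tubes, all the corresponding copies of $X$ being independent. On $E(Q,\pi,\delta)$, the sum of the copies along each tube is at least $-\delta R$. For $\delta$ small, Chernoff's bound shows that this has probability at most $e^{-c'R}$ for each tube. Thus $\Theta_\delta(\pi)>0$.

(iii) We use the shear invariance of kick forcing, as in \cite{Bak}. Here
\[
A_\pi(\gamma)=\sum_k\Big(V_k(\gamma_k)+\tfrac12|\gamma_{k+1}-\gamma_k+\xi|^2-b-\tfrac12|\xi|^2\Big).
\]
Let $\pi'=(b',\xi')$ satisfy $b'+\frac12|\xi'|^2=b+\frac12|\xi|^2$. Then $A_\pi(\gamma)$ is the reduced action, for the slope $\pi'$, of the path $\gamma_k+k(\xi-\xi')$ in the medium $V_k(\cdot-k(\xi-\xi'))$. This medium has the same law as the original one. The shear maps the unit cube onto a parallelepiped $D$ of volume $1$. Lemma \ref{lem:glue}, applied in $D$ to $\psi=\ell_{\pi'}$, gives $\Theta(\pi)\le\Theta(\pi')$. Equality follows by symmetry.
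\end{proof}

\subsection{The Gaussian case}

Let $\mathcal N$ be the standard normal distribution function. We recall Ehrhard's inequality (\cite{Ehr}, see also \cite[Section 4.2]{Bog}). Consider a Gaussian measure $\P$ on a separable Banach space, and closed convex sets $E_0,E_1,E$ of positive measure with $\lambda E_0+(1-\lambda)E_1\subset E$, where $0<\lambda<1$. Then
\[
\mathcal N^{-1}(\P(E))\ge\lambda\,\mathcal N^{-1}(\P(E_0))+(1-\lambda)\,\mathcal N^{-1}(\P(E_1)).
\]

\begin{Proposition}\label{prop:Gauss}
Assume (G). Then $\sqrt\Theta$ is convex on $\R^{d+1}$, and $b\mapsto\Theta(b,\xi)-b^2/(2\sigma^2)$ is concave for every $\xi$.
\end{Proposition}

\begin{proof}
The inequalities defining $E(Q,\pi,\delta)$ are affine in $(V,\pi)$. By Ehrhard's inequality, the map $\pi\mapsto\big(-\mathcal N^{-1}(P_R(\pi,\delta))\big)_+$ is convex. Moreover
\[
\big(-\mathcal N^{-1}(P)\big)_+=\sqrt{-2\log P}+O(1)\qquad\text{uniformly in }P\in(0,1].
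\]
Divide by $\sqrt{2R^{d+1}}$, take the $\limsup$ in $R$, and then the supremum in $\delta$. These operations preserve convexity, and by Proposition \ref{prop:Theta}(i) the result is $\sqrt\Theta$.

Let $\chi$ be equal to $1/\sigma$ on the spatial $\frac12$-neighborhood of $Q$, and to $0$ elsewhere. Then $\rho\star\chi=1$ in $Q$, and $\|\chi\|_2^2\sim R^{d+1}/\sigma^2$. The medium $V$ belongs to $E(Q,(b,\xi),\delta)$ if and only if $V-b$ belongs to $E_0:=E(Q,(0,\xi),\delta)$. By the Cameron-Martin formula,
\[
-\log P_R((b,\xi),\delta)-\tfrac12b^2\|\chi\|_2^2=-\log\E\big[\mathbf 1_{E_0}e^{-b\langle W,\chi\rangle}\big].
\]
The right-hand side is concave in $b$. Concavity is preserved by the $\liminf$ in $R$ and by the limit in $\delta$.
\end{proof}

\section{Large deviations and the optimal control of the HJ equation}\label{sec:LD}

\subsection{The rate function}

Let $\cK$ be the set of maps $\phi\in BV(\cO)$ such that $D\phi\in L^r$, $\partial_t\phi^s\ge0$, and $\phi(1,\cdot)\le\phi_T$ in the sense of traces. Let $\cK_0=\cK\cap C^1([0,1]\times\T^d)$. The set $\cK$ is modeled on the relaxed set of \cite{Car}, with the terminal inequality of \cite{CGPT}. We define on $L^1(\cO)$
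\[
I(\phi)=\int_\cO\Theta(\nabla\phi)\quad\text{if }\phi\in\cK,\qquad I(\phi)=+\infty\quad\text{otherwise}.
\]
Let $\bar\phi$ be the Lipschitz viscosity solution of $-\partial_t\bar\phi+\overline H(D\bar\phi)=0$ with $\bar\phi(1,\cdot)=\phi_T$. Then $I(\bar\phi)=0$. A set $S\subset L^1(\cO)$ is \emph{increasing} if $\phi\in S$ and $\phi'\ge\phi$ imply $\phi'\in S$.

\begin{Theorem}\label{thm:LDP}
For every increasing Borel set $S\subset L^1(\cO)$,
\[
-\inf_{{\rm int}\,S}I\le\liminf_{n\to\infty}\frac{\log\P(\phi^n\in S)}{n^{d+1}}\le\limsup_{n\to\infty}\frac{\log\P(\phi^n\in S)}{n^{d+1}}\le-\inf_{\overline S}I .
\]
\end{Theorem}

\begin{Theorem}\label{thm:point}
Let $x\in\T^d$. If $p>1+d/r$, then for every $a\in\R$
\[
\lim_{n\to\infty}\frac{-\log\P(\phi^n(0,x)\ge a)}{n^{d+1}}=\mathcal J(a):=\inf\{I(\psi):\ \psi\in\cK_0,\ \psi(0,x)\ge a\}.
\]
The function $\mathcal J$ is finite and convex, and $\mathcal J(a)>0$ if and only if $a>\bar\phi(0,x)$.

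If instead $p<1+d/r$ and $\kappa(y)\le Cy^p$ for large $y$, then the above limit is $0$ for every $a$.
\end{Theorem}

The proofs are given at the end of the section. For later use we allow an external potential $h\in C([0,1]\times\T^d)$. We denote by $\phi^{n,h}$ the value function \eqref{value} with $V_k(nx)$ replaced by $V_k(nx)+h(k/n,x)$, and we set $I_h(\phi)=\int_\cO\Theta(\nabla\phi-(h,0))$ for $\phi\in\cK$.

\subsection{Regularization and compactness}

Fix $\beta\in(1/r,1)$, with $\beta<(p-1)/d$ if $p>1+d/r$. Let $\zeta_0$ and $\zeta$ be smooth probability densities, compactly supported in $(1,2)$ and in $B_1$ respectively. For $s\in(0,1/2)$, set
\[
M_s\phi(t,x)=\iint\phi\big(t+s\tau,\ x+(s\tau)^\beta y\big)\,\zeta_0(\tau)\zeta(y)\,d\tau\,dy .
\]
This is a convolution with a smooth kernel. When we apply it, we extend $\phi\in\cK$ to $t>1$ by $\phi_T(x)+(t-1)\max\overline H(D\phi_T)$, and $h$ by $0$. We define
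\[
\langle\phi(0),m_0\rangle=\liminf_{s\to0}\int_{\T^d}M_s\phi(0,x)\,dm_0(x).
\]
This is $\int\phi(0)\,dm_0$ if $\phi$ is continuous, and also if $m_0$ has a bounded density and $\phi(0)$ is the trace. In all cases it is concave and nondecreasing in $\phi$.

\begin{Lemma}\label{lem:smooth}
For $\phi\in\cK$ and a suitable $C$, the maps $\psi_s=M_s\phi-Cs^\beta$ belong to $\cK_0$ and satisfy
\[
\int_\cO\Theta\big(\nabla\psi_s-(M_sh,0)\big)\le I_h(\phi).
\]
As $s\to0$, $\psi_s\to\phi$ in $L^1$ and $\nabla\psi_s\to\nabla\phi$ a.e.
\end{Lemma}

\begin{proof}
The terminal inequality holds because $\phi_T$ is Lipschitz. The extension of $\phi$ satisfies $\Theta(\nabla\phi)=0$ for $t>1$, and its jump at $t=1$ is nonnegative. Hence $-\partial_t\psi_s\le M_s(-\partial_t\phi^{ac})$ and $D\psi_s=M_sD\phi$. The integral bound follows from the monotonicity of $\Theta$ in $b$ and from Jensen's inequality. The a.e.\ convergence is Lebesgue's differentiation theorem for measures, applied with the doubling metric $|t|^\beta+|x|$.
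\end{proof}

Let $G_n$ be the increasing event on which every path with times in $\{1,\dots,n\}$ satisfies
\[
\sum_kV_k(\gamma_k)\ge-c_0\sum_k|\gamma_{k+1}-\gamma_k|^{r'}-C_0n,
\]
both sums being over the steps of the path. By Lemma \ref{lem:basic}(ii) and a union bound, we can fix $C_0$ so that $\P(G_n)\to1$. We set $G_n^M=G_n\cap\{\|\alpha^n\|_p\le M\}$.

\begin{Lemma}\label{lem:compact}
The constants below may depend on $h$.
\begin{itemize}
\item[(i)] On $G_n$, the cost of any curve in the definition of $\phi^{n,h}$ is at least $c_0\int|\dot\gamma|^{r'}-C$.
\item[(ii)] On $G_n^M$, $\phi^{n,h}$ is bounded in $BV(\cO)$, uniformly in $n$. Any $L^1$ limit of such maps, as $n\to\infty$, belongs to $\cK$.
\item[(iii)] There is $\nu>0$ such that, for every medium,
\begin{align*}
\int\phi^{n,h}(0)\,dm_0&\le C(1+\|\alpha^n\|_p),\\
\int\phi^{n,h}(0)\,dm_0&\le\int M_s\phi^{n,h}(0)\,dm_0+Cs^\nu(1+\|\alpha^n\|_p).
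\end{align*}
\end{itemize}
\end{Lemma}

\begin{proof}
Statement (i) follows from (H1) and Jensen's inequality. In particular $\phi^{n,h}\ge-C$ on $G_n$.

Between two kicks, $\phi^{n,h}$ is given by the Hopf-Lax formula, and $\partial_t\phi^{n,h}=H(D\phi^{n,h})$ a.e. Integrating over $\cO$, we get on $G_n^M$
\[
\int_\cO H(D\phi^{n,h})\le\int\phi_T-\int\phi^{n,h}(0)+\|\alpha^n\|_1+C\le C+M .
\]
This bounds $D\phi^{n,h}$ in $L^r$, as well as the total variation of $t\mapsto\phi^{n,h}(t)\in L^1(\T^d)$ on $[0,1]$. Let $\phi$ be a limit, and let $\alpha\in L^p$ be a weak limit of the corresponding $\alpha^n$. Constant curves give
\[
-\partial_t\phi\le\alpha+C,\qquad \phi(t,x)\le\phi_T(x)+\int_t^1(\alpha(\tau,x)+C)\,d\tau.
\]
Therefore $\phi\in\cK$.

For (iii) we use the curves $t\mapsto x+t^\beta y$, as in \cite[Lemma 3.3]{Car}, where $x$ has law $m_0$ and $y$ has law $\zeta$. Their kinetic cost on $[0,\tau]$ is at most $C\tau^{1-r'(1-\beta)}$, and the exponent is positive. Their density at time $t$ has an $L^q$ norm at most $Ct^{-\omega}$. Here $\omega=0$ if $m_0$ has a bounded density, and $\omega=d\beta/p$ otherwise. In both cases $\omega q<1$. By H\"older's inequality, the mean cost of the random kicks in $(0,\tau]$ is at most
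\[
C\|\alpha^n\|_p\Big(\frac1n\sum_{1\le k\le n\tau}(k/n)^{-\omega q}\Big)^{1/q}\le C\|\alpha^n\|_p\,\tau^{(1-\omega q)/q}.
\]
We conclude by dynamic programming, first with $\tau=1$, and then by averaging over $\tau\in(s,2s)$.
\end{proof}

\subsection{The upper bound}

We state the upper bound in a form which covers all our applications.

\begin{Proposition}\label{prop:upper}
Let $E_n\subset G_n^M$ be events, and let $X_n$ be random variables which are uniformly bounded on $E_n$. Assume that
\[
\lambda:=\limsup_{n\to\infty}N^{-1}\log\E\big[e^{NX_n}\mathbf 1_{E_n}\big]>-\infty .
\]
Then there are $\phi\in\cK$, $y\in\R$, a subsequence, and realizations of the medium in $E_n$ along which $\phi^{n,h}\to\phi$ in $L^1$ and $X_n\to y$, such that $\lambda\le y-I_h(\phi)$.
\end{Proposition}

\begin{proof}
On $E_n$, the pair $(\phi^{n,h},X_n)$ lies in a fixed compact subset of $L^1\times\R$. There is a point $(\phi,y)$ of this set such that the $\limsup$ is still $\lambda$ when the pair is restricted to any neighborhood of $(\phi,y)$. Otherwise a finite covering would give a smaller $\limsup$. This provides the realizations, and $\phi\in\cK$ by Lemma \ref{lem:compact}. It remains to prove that
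\begin{equation}\label{local}
\lim_{\ep\to0}\limsup_{n\to\infty}N^{-1}\log\P\big(G_n^M\cap\{\|\phi^{n,h}-\phi\|_1<\ep\}\big)\le-I_h(\phi).
\end{equation}

Fix $K,\delta,\eta>0$, and let $\theta$ be given by Lemma \ref{lem:repair}. Set $\pi(z)=\nabla\phi(z)-(h(z),0)$ and $g=\Theta_\delta(\pi)\mathbf 1_{\{|\pi|\le K\}}$. A $BV$ function is differentiable in the $L^1$ sense at almost every point, with differential given by the absolutely continuous part of its derivative \cite[Theorem 3.83]{AFP}. We apply Vitali's covering theorem at those of these points which are Lebesgue points of $g$. We obtain finitely many disjoint closed cubes $D_i\subset\cO$, with sides $l_i<1/2$ and centers $z_i$, and constants $c_i$, such that $\pi_i=\pi(z_i)$ satisfies $|\pi_i|\le K$ and
\[
\sum_i|D_i|\Theta_\delta(\pi_i)\ge\int_\cO g-\eta,\qquad\int_{D_i}|\phi+th_i-c_i-\ell_{\pi_i}|<\frac\theta2\,l_i^{d+2},
\]
where $h_i=\max_{D_i}h$.

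Let $Q_i\subset nD_i$ be a box of side $R_i=nl_i+O(1)$. Put
\[
u(k,x)=V_k(x)+h(k/n,x/n)+n\phi^{n,h}(k/n,x/n).
\]
By dynamic programming, $u(k,x)+kh_i-nc_i$ is a subsolution in $Q_i$. The map $u(k,n\,\cdot)/n$ is the left limit of $\phi^{n,h}$ at time $k/n$. By the bound on the variation in time, $u(\lfloor nt\rfloor,nx)/n$ differs from $\phi^{n,h}$ by $O(1/n)$ in $L^1(D_i)$ on $G_n^M$. Moreover $\sum_{\mathsf c\subset Q_i}Y_{\mathsf c}\le MN$.

So, for $\ep$ small and $n$ large, the event in \eqref{local} implies \eqref{close} in every $Q_i$. It is therefore contained in $\bigcap_i\widehat E(Q_i,\pi_i)$. These events are independent for $n$ large. By Lemma \ref{lem:repair} and \eqref{defTheta}, the left-hand side of \eqref{local} is at most $-\int_\cO g+2\eta$. We let $\eta\to0$, and then $K\to\infty$ and $\delta\to0$ by monotone convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:LDP}]
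Let $\psi\in\cK_0$. On the event of Lemma \ref{lem:glue}, formula \eqref{value} gives $\phi^n\ge\psi-C/n$ on $[0,1]\times\T^d$. Hence, for every $\ep>0$,
\begin{equation}\label{lower}
\liminf_{n\to\infty}N^{-1}\log\P\big(\phi^n\ge\psi-\ep\text{ on }[0,1]\times\T^d\big)\ge-I(\psi).
\end{equation}
If $\phi\in\cK\cap{\rm int}\,S$, then $\psi_s-\ep\in S$ for $s$ and $\ep$ small, and $I(\psi_s)\le I(\phi)$ by Lemma \ref{lem:smooth}. Since $S$ is increasing, the lower bound follows.

The map $\phi^n$ is nondecreasing in the medium. By association, for $n$ large,
\[
\P(\phi^n\in S)\le2\,\P(\{\phi^n\in S\}\cap G_n^M)+2\,\P(\|\alpha^n\|_p>M).
\]
We apply Proposition \ref{prop:upper} with $X_n=0$ to the first term and Lemma \ref{lem:basic}(iii) to the second, and let $M\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:point}]
The function $\mathcal J$ is convex, and it is finite because $\phi_T+C(1-t)\in\cK_0$. So it is continuous, and the lower bound on the probability follows from \eqref{lower}.

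For the upper bound we argue as in the previous proof. For $M$ large, Proposition \ref{prop:upper} gives $\phi\in\cK$ such that
\[
\limsup N^{-1}\log\P(\phi^n(0,x)\ge a)\le-I(\phi).
\]
Lemma \ref{lem:compact}(iii), with $m_0=\delta_x$, shows that $M_s\phi(0,x)\ge a-Cs^\nu$. Thus $I(\phi)\ge I(\psi_s)\ge\mathcal J(a-o(1))$ as $s\to0$, and the limit is $\mathcal J(a)=I(\phi)$.

If $\mathcal J(a)=0$, then $\psi_s$ is a classical subsolution of the effective equation, by Proposition \ref{prop:Theta}(ii). So $\psi_s\le\bar\phi$, and $a\le\bar\phi(0,x)$. The converse follows by regularizing $\bar\phi$.

For the last statement, intersect $G_n$ with the event that $V_1\ge Kn$ on the ball of center $nx$ and radius $Kn^{1/r'}$. At time $1/n$, a curve starting from $x$ either meets this kick or has already paid a kinetic cost of order $K^{r'}$. So $\phi^n(0,x)\ge a$ if $K$ is large. By association, this intersection has probability at least $\frac12\exp(-Cn^{p+d/r'})$, and $p+d/r'<d+1$.
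\end{proof}

\section{Convergence to the MFG system}\label{sec:MFG}

\subsection{Weak solutions and the convergence theorem}

Set $\mathcal H(\xi,m)=\inf_b\{\Theta(b,\xi)-bm\}$. This function is convex in $\xi$ and concave in $m$. The limit system reads formally
\begin{equation}\label{MFG2}
\left\{\begin{array}{cl}
(i)&-\partial_t\phi+\partial_m\mathcal H(D\phi,m)=0\\[2pt]
(ii)&\partial_tm-{\rm div}\big(D_\xi\mathcal H(D\phi,m)\big)=0\\[2pt]
(iii)&m(0)=m_0,\quad\phi(1,\cdot)=\phi_T .
\end{array}\right.
\end{equation}
System \eqref{MFG} corresponds to $\mathcal H(\xi,m)=\frac12m|\xi|^2-F(m)$.

Let $\cK_1$ be the set of pairs $(m,w)\in L^1(\cO)\times L^1(\cO,\R^d)$ with $m\ge0$, $\partial_tm+{\rm div}\,w=0$ and $m(0)=m_0$. For such a pair, $t\mapsto m(t)$ is a weakly continuous curve of probability measures on $[0,1]$.

\begin{Definition}\label{def:weak}
A pair $(m,\phi)$, with $\phi\in\cK$, is a weak solution of \eqref{MFG2} if there is $w$ such that
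\begin{itemize}
\item[(i)] $(m,w)\in\cK_1$;
\item[(ii)] $(m,-w)\in\partial\Theta(\nabla\phi)$ a.e.;
\item[(iii)] $m\,\partial_t\phi^{ac}+\langle w,D\phi\rangle$ is integrable, and
\[
\int_\cO\big(m\,\partial_t\phi^{ac}+\langle w,D\phi\rangle\big)=\int\phi_T\,dm(1)-\langle\phi(0),m_0\rangle .
\]
\end{itemize}
\end{Definition}

This is Definition 4.1 of \cite{Car}, written for a general convex integrand. As in \cite{CGPT}, we do not require $\phi$ to be continuous, and the terminal condition is an inequality.

Recall the measure $\widehat\P_n$ and the constant $Z_n$ of \eqref{tilt}. Let $\gamma^{n,x}$ be an optimal curve for $\phi^n(0,x)$, chosen measurably in $x$ and in the medium. We denote by $\gamma^n$ the random curve obtained when the medium has law $\widehat\P_n$ and $x$ is independent of it with law $m_0$.

\begin{Theorem}\label{thm:main}
Assume (H1) and (G), and let $\phi_T\in C^1(\T^d)$. Suppose that $m_0$ has a bounded density, or that $r>d$ and $m_0$ is any probability measure. Then \eqref{MFG2} has a weak solution $(m,\phi)$. The density $m$ is unique, and $\phi$ is unique a.e.\ in $\{m>0\}$. As $n\to\infty$:
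\begin{itemize}
\item[(i)] for every $t\in[0,1]$, the law of $\gamma^n(t)$ converges weakly to $m(t)$;
\item[(ii)] $\int_{\{m>0\}}|\phi^n-\phi|\to0$ in $\widehat\P_n$-probability.
\end{itemize}
\end{Theorem}

The law in (i) is averaged over the medium. This cannot be avoided in general: for $m_0=\delta_x$ there is a single curve in each medium, while $m(t)$ has a density for a.e.\ $t$. In that case (i) gives the exact profile of the delocalization of the optimal path. We make no claim on the limit of $\phi^n$ in $\{m=0\}$.

\subsection{The free energy}

This subsection does not use (G). For $\phi$ with $I(\phi)<\infty$ and for $(m,w)\in\cK_1$, set
\[
J(\phi)=\langle\phi(0),m_0\rangle-I(\phi),\qquad\cB(m,w)=\int_\cO\Theta^*(m,-w)+\int\phi_T\,dm(1).
\]
We also set $\Phi_n^h=\int\phi^{n,h}(0)\,dm_0$ and $\Lambda_n(h)=N^{-1}\log\E e^{N\Phi_n^h}$, so that $\Lambda_n(0)=N^{-1}\log Z_n$.

\begin{Proposition}\label{prop:free}
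We have
\[
\lim_{n\to\infty}\Lambda_n(0)=\max J=\min_{\cK_1}\cB=:\Lambda .
\]
A triple $(m,w,\phi)$ satisfies Definition \ref{def:weak} if and only if $\phi$ maximizes $J$ and $(m,w)$ minimizes $\cB$. For any minimizer $(m,w)$ and any continuous $h$,
\begin{equation}\label{perturb}
\limsup_{n\to\infty}\Lambda_n(h)\le\Lambda+\int_\cO hm .
\end{equation}
Finally, $\widehat\P_n(G_n^M)\to1$ if $M$ is large enough.
\end{Proposition}

\begin{proof}
By Lemma \ref{lem:compact}(iii) and Lemma \ref{lem:basic}(iii), and since $p>1$, $\Lambda_n(h)$ is bounded above and
\[
\lim_{M\to\infty}\limsup_{n\to\infty}N^{-1}\log\E\big[e^{N\Phi_n^h}\mathbf 1_{\{\|\alpha^n\|_p>M\}}\big]=-\infty .
\]
By Lemma \ref{lem:compact}(i), $\Lambda_n(h)$ is also bounded below. By association,
\[
\E[e^{N\Phi^h_n}\mathbf 1_{G_n}]\ge\P(G_n)\,\E e^{N\Phi_n^h}.
\]
These facts prove the last statement. They also allow us to apply Proposition \ref{prop:upper} with $E_n=G_n^M$ and $X_n=\Phi_n^h$, for $M$ large. The limit $y$ satisfies $y\le\langle\phi(0),m_0\rangle$ by Lemma \ref{lem:compact}(iii). Thus there is $\phi_h\in\cK$ with $I_h(\phi_h)<\infty$ and
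\begin{equation}\label{up}
\limsup_{n\to\infty}\Lambda_n(h)\le\langle\phi_h(0),m_0\rangle-I_h(\phi_h).
\end{equation}
In the other direction, \eqref{lower} gives $\liminf\Lambda_n(0)\ge\sup_{\cK_0}J$.

We now use the duality argument of \cite[Lemma 2.1]{Car}. The functional $\pi\mapsto\int_\cO\Theta(\pi)$ is convex and continuous on $C([0,1]\times\T^d,\R^{d+1})$. Since $\Theta$ is finite, its conjugate is $\int_\cO\Theta^*$ on absolutely continuous measures and $+\infty$ on the others \cite{Roc}. Since $\Theta$ is nondecreasing in $b$, $\Theta^*(m,\cdot)=+\infty$ for $m<0$. The Fenchel-Rockafellar theorem then gives
\[
\min_{\cK_1}\cB=\sup\{J(\psi):\ \psi\in C^1,\ \psi(1,\cdot)=\phi_T\}\le\liminf_{n\to\infty}\Lambda_n(0).
\]

Let $(m,w)\in\cK_1$ and $\phi\in\cK$, and let $\psi_s$ be as in Lemma \ref{lem:smooth}. The continuity equation gives
\begin{equation}\label{ibp}
\int\psi_s(0)\,dm_0\le\int\phi_T\,dm(1)+\int_\cO\langle(m,-w),\nabla\psi_s\rangle .
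\end{equation}
By Fenchel's inequality and Lemma \ref{lem:smooth}, the right-hand side is at most $\cB(m,w)+I_h(\phi)+\int_\cO mM_sh$. Letting $s\to0$, we get, when $I_h(\phi)<\infty$,
\begin{equation}\label{weakdual}
\langle\phi(0),m_0\rangle-I_h(\phi)\le\cB(m,w)+\int_\cO hm .
\end{equation}
Together with \eqref{up}, this proves the first statement and \eqref{perturb}.

Let $\phi$ and $(m,w)$ be optimal. By \eqref{ibp}, the nonnegative function
\[
\Theta(\nabla\psi_s)+\Theta^*(m,-w)-\langle(m,-w),\nabla\psi_s\rangle
\]
has an integral at most $\cB(m,w)-J(\phi)+o(1)=o(1)$. Since $\nabla\psi_s\to\nabla\phi$ a.e., Fatou's lemma gives condition (ii) of Definition \ref{def:weak}. Under (ii), we have $\langle(m,-w),\nabla\phi\rangle=\Theta(\nabla\phi)+\Theta^*(m,-w)$, and both terms are bounded below. Condition (iii) then says exactly that $J(\phi)$ and $\cB(m,w)$ are finite and equal. In view of \eqref{weakdual}, this proves both implications.
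\end{proof}

\subsection{Proof of the convergence}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assumption (H4) holds with $p=2$, and Proposition \ref{prop:free} provides a weak solution $(m,\phi)$.

\smallskip
{\it Step 1: the density.} Let $h$ be continuous. Set $\chi_k(x)=\sigma^{-1}h(k/n,x/n)$ and $h^n_k=\rho\star\chi_k$, for $1\le k<n$. Then $h_k^n(x)=h(k/n,x/n)+o(1)$ uniformly, and $\|\chi\|_2^2\le CN$. For $\tau\in\R$, let $\lambda_n(\tau)$ be the free energy computed with the kicks $V_k+\tau h^n_k$. Thus $\lambda_n(\tau)=\Lambda_n(\tau h)+o(1)$. By the Cameron-Martin formula,
\[
\lambda_n(\tau)=\lambda_n(0)+N^{-1}\log\widehat\E_ne^{\tau\langle W,\chi\rangle}-\frac{\tau^2\|\chi\|_2^2}{2N}.
\]
So $\lambda_n$ is smooth, and Jensen's inequality gives, with $C$ independent of $n$,
\begin{equation}\label{semi}
\lambda_n(\tau)\ge\lambda_n(0)+\tau\lambda_n'(0)-C\tau^2 .
\end{equation}

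To compute $\lambda_n'(0)$, use the curves $\gamma^{n,x}$ as competitors in the perturbed problem. This gives
\[
\lambda_n(\tau)\le\lambda_n(0)+N^{-1}\log\widehat\E_ne^{N\tau X_n},\qquad X_n=\int\frac1n\sum_{k=1}^{n-1}h^n_k\big(n\gamma^{n,x}(k/n)\big)\,dm_0(x).
\]
The variable $X_n$ is bounded. Both sides are differentiable and they agree at $\tau=0$, so $\lambda_n'(0)=\widehat\E_nX_n$. Combining \eqref{semi} with \eqref{perturb} and with $\lambda_n(0)\to\Lambda$, we find
\[
\limsup_{n\to\infty}\tau\,\widehat\E_nX_n\le\tau\int_\cO hm+C\tau^2\qquad\text{for every }\tau\in\R .
\]
Letting $\tau\to0$ from both sides shows that $\widehat\E_nX_n\to\int_\cO hm$. This holds for every weak solution, so $m$ is unique.

By Lemma \ref{lem:compact}(i) and (iii), $\iint|\dot\gamma^{n,x}|^{r'}dt\,dm_0(x)$ is bounded on $G_n^M$, and $\widehat\P_n(G_n^M)\to1$. The laws of $\gamma^n$ are therefore tight in $C([0,1],\T^d)$. For any limit law, the mean of $\int_0^1h(t,\gamma(t))\,dt$ is $\int_\cO hm$ for all $h$. Its marginal at time $t$ is thus $m(t)$ for a.e.\ $t$, and for every $t$ by continuity. This proves (i).

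\smallskip
{\it Step 2: uniqueness of $\phi$.} Let $\phi_1$ and $\phi_2$ maximize $J$, and set $g_i=\sqrt{\Theta(\nabla\phi_i)}$. By Proposition \ref{prop:Gauss},
\[
J\Big(\frac{\phi_1+\phi_2}2\Big)\ge\Lambda+\frac14\int_\cO(g_1-g_2)^2 .
\]
Hence $g_1=g_2=:g$ a.e.

For $\ep\in(0,1)$, set $\phi_\ep=(1-\ep)\phi_2+\ep\bar\phi$ and $\psi=\max(\phi_1,\phi_\ep)$. The measures $\partial_t\phi_1$ and $\partial_t\phi_\ep$ are bounded below by a common $L^1$ function, and so is $\partial_t\psi$. It follows that $\psi\in\cK$. Approximate differentials are local, so $\nabla\psi=\nabla\phi_\ep$ a.e.\ in $\{\phi_\ep>\phi_1\}$ and $\nabla\psi=\nabla\phi_1$ a.e.\ elsewhere. Moreover $\Theta(\nabla\phi_\ep)\le(1-\ep)g^2$, because $\Theta(\nabla\bar\phi)=0$. Since $\psi\ge\phi_1$,
\[
\Lambda\ge J(\psi)\ge\Lambda+\ep\int_{\{\phi_\ep>\phi_1\}}g^2 .
\]
Thus $g=0$ a.e.\ in $\{\phi_\ep>\phi_1\}$. Letting $\ep\to0$ and exchanging the indices, we get $g=0$ a.e.\ in $\{\phi_1\ne\phi_2\}$.

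Now $\Theta$ is the square of a locally Lipschitz function, so $\partial\Theta=\{0\}$ at its zeros. Condition (ii) of Definition \ref{def:weak} gives $m=0$ a.e.\ in $\{g=0\}$. Therefore $\phi_1=\phi_2$ a.e.\ in $\{m>0\}$.

\smallskip
{\it Step 3: convergence of $\phi^n$.} If (ii) fails, there is $\eta>0$ such that the events
\[
E_n=G_n^M\cap\Big\{\int_{\{m>0\}}|\phi^n-\phi|\ge\eta\Big\}
\]
satisfy $\limsup\widehat\P_n(E_n)>0$. Then $\limsup N^{-1}\log\E[e^{N\Phi_n^0}\mathbf 1_{E_n}]=\Lambda$. Proposition \ref{prop:upper} and Lemma \ref{lem:compact}(iii) give $\phi'\in\cK$ with $J(\phi')\ge\Lambda$ and $\int_{\{m>0\}}|\phi'-\phi|\ge\eta$. This contradicts Step 2.
\end{proof}

\subsection{The quadratic Hamiltonian}

Adding a constant to $V$ subtracts the same constant from $\overline H$. We use this to normalize $\overline H(0)=0$. When $H(0)=0$, this forces $\mu=\E V(0)\ge0$.

\begin{Theorem}\label{thm:quad}
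Assume (G), $H(\xi)=\frac12|\xi|^2$ and $\overline H(0)=0$. There is a continuous map $f:[0,\infty)\to[0,\infty)$, depending only on $\rho$, such that $f(0)=0$ and
\begin{equation}\label{fbounds}
f(m')-f(m)\ge\sigma^2(m'-m),\qquad f(m)\le\sigma^2m+2\mu\qquad\text{for }0\le m\le m',
\end{equation}
for which system \eqref{MFG2} is system \eqref{MFG}. More precisely, the limit $(m,\phi)$ of Theorem \ref{thm:main} satisfies Definition \ref{def:weak} with $w=-mD\phi$, and
\begin{align*}
-\partial_t\phi^{ac}+\tfrac12|D\phi|^2&=f(m)\quad\text{a.e.\ in }\{m>0\},\\
-\partial_t\phi+\tfrac12|D\phi|^2&\le f(m)\quad\text{in }\mathcal D'(\cO).
\end{align*}
With $F(m)=\int_0^mf$, we have
\[
\lim_{n\to\infty}\frac{\log Z_n}{n^{d+1}}=\min_{(m,w)\in\cK_1}\Big\{\int_\cO\Big(\frac{|w|^2}{2m}+F(m)\Big)+\int\phi_T\,dm(1)\Big\}.
\]
If $d=1$ and $m_0$ has a continuous density, then $m$ is the density of the solution of \cite[Theorem 4.2]{Car}, and $\phi$ agrees with its value function a.e.\ in $\{m>0\}$.
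\end{Theorem}

\begin{proof}
By Proposition \ref{prop:Theta}, $\Theta(b,\xi)=F^*(b+\frac12|\xi|^2)$, and $F^*$ vanishes exactly on $(-\infty,0]$. By Proposition \ref{prop:Gauss}, $F^*$ is convex and semiconcave, so it is of class $C^1$ and its derivative is $\sigma^{-2}$-Lipschitz. The function $\sqrt{F^*}$ is convex, vanishes at $0$ and is positive afterwards. It is therefore strictly increasing on $[0,\infty)$, so that $F^*$ is strictly convex there. For the same reason, $(F^*)'(a)\ge2F^*(a)/a$ for $a>0$.

Consider the event $E(Q,(a,0),\delta)$. Constant paths show that, on this event, the average of $V$ over the first $R-1$ layers of $Q$ is at least $a-2\delta$. This average is Gaussian, with mean $\mu$ and variance at most $\sigma^2/((R-1)R^d)$. Hence $F^*(a)\ge(a-\mu)_+^2/(2\sigma^2)$, and consequently $(F^*)'(a)\ge(a-2\mu)/\sigma^2$.

It follows that $(F^*)'$ is an increasing homeomorphism of $[0,\infty)$. Its inverse $f$ satisfies \eqref{fbounds}, and $F^*$ is the conjugate of $F$, extended by $+\infty$ to $m<0$. Condition (ii) of Definition \ref{def:weak} now reads
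\[
m=(F^*)'\big(-\partial_t\phi^{ac}+\tfrac12|D\phi|^2\big),\qquad w=-mD\phi .
\]
Since $\partial_t\phi^s\ge0$, this gives the two stated relations. We also have $\Theta^*(m,-w)=|w|^2/(2m)+F(m)$, so the formula for $Z_n$ follows from Proposition \ref{prop:free}.

When $d=1$, the assumptions of \cite{Car} hold with $q=r=2$. The solution constructed there satisfies Definition \ref{def:weak}, and the last statement follows from the uniqueness part of Theorem \ref{thm:main}.
\end{proof}

\end{document}
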